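# When Can a Single User Detect Sponsored Recommendations?

Claude

*Autonomous unpublished manuscript*

## Abstract

Recommender systems can mix untagged ads with genuine recommendations. Krishnasamy, Sen, Oh and Shakkottai showed that collaborating users can expose this from binary feedback. We ask whether, in their model, one user can do so alone if she can rank the items she has been shown. The answer depends on how finely the ads are personalized.

Suppose that $f$ of the $m$ items are effective for her and that the ads are not. The engine shows an ad with probability $\gamma$ per round, working through $s$ equal tiers from best to worst, in random order within each tier. Let the tier size and $m/f$ grow, with $\gamma$ bounded away from $1$ and a campaign of at most $f/2$ rounds. We prove that worst-case detection against noiseless objective engines has a sharp threshold at
$$s\log\frac1{1-\gamma}=\log\frac mf .$$
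For ads shown strictly best-first and $\gamma\to0$, the critical number of ads lies between $2$ and $4$ times $\log(m/f)/\gamma$. The constant is $4$ if the engine may choose when to show them. Our main test computes a longest increasing subsequence. Its false alarm guarantee holds under i.i.d. estimation noise of any unknown distribution.

## 1 Introduction

Online services choose what each user sees, and they have an incentive to include paid items without saying so. A bad recommendation is weak evidence of this, because honest engines also explore and make mistakes.

Krishnasamy, Sen, Oh and Shakkottai [1] gave a model that separates the two. An *objective* engine never gives an item more weight than one it estimates to be better. A *biased* engine draws a fraction of its recommendations from an ad-pool. Their algorithm, BiAD, looks for a few items that many users have received and disliked. Its guarantee requires $\omega(\log m/\gamma)$ collaborators, where $m$ is the number of items and $\gamma$ the fraction of ads.

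A lone user never sees an item twice, so she has no such coincidences to count. She can, however, say which of two items she prefers. This suggests a question: *Can one user expose a biased engine from the order of her own recommendations?*

### 1.1 Contributions of this paper

An engine that personalizes its ads shows the most suitable ones first, so they get steadily worse. An objective engine finds this hard to imitate. To reach an item far down the ranking, it must give at least as much weight to every better item. It therefore controls the rank of a poor recommendation only up to a multiplicative error, and the database has only logarithmically many scales.

**OrAD Algorithm:** The *Or*dinal feedback *A*nomaly *D*etector finds the longest chain of ever-worse ineffective items among $T$ recommendations. Suppose that at least $2T$ items are effective and $T/\log m\to\infty$. Then, with high probability, an objective engine produces no chain longer than $(2+o(1))\sqrt{T\log m}$. This holds for every adaptive choice of weights and every i.i.d. noise law (Theorem 1). The threshold proved for BiAD, by comparison, depends on the noise law and on the players' ratings of all items.

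**Limits of Detection:** We construct an objective engine whose output has almost the same law as that of a biased engine with a random pool, provided the ads are personalized coarsely enough (Theorem 2). We then obtain the thresholds in the abstract, under the conditions stated there (Theorem 3).

The simulations of [1] use two ad strategies, uniformly random (A1) and best-first (A2), and A2 is described as the harder one to detect. For a lone user and a large pool of ineffective ads, the comparison is reversed.

### 1.2 Related Work

The closest work is [1], whose Lemma 2 is the starting point of our Lemma 4. Later work studies audits with black-box access to a platform [2] and audits of platforms that manipulate their answers [3]. We know of no earlier single-user guarantee in the model of [1].

The approximation of monotone distributions on logarithmically many bands goes back to Birgé [4], and testing such distributions is well studied [5]. That work concerns one fixed distribution and samples whose positions are known. Here the distribution changes adaptively, and only relative order is observed.

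The constant $2$ for increasing subsequences of uniform permutations is due to Logan and Shepp [6] and Vershik and Kerov [7]. Non-uniform models include planar densities [8], Mallows permutations [9] and Luce permutations [10]. Our division into strips is in the spirit of [8], but must handle all adaptive engines at once. Long paths through random points have been used for detection before [11]. Pinsky [12] showed that an increasing subsequence of length $o(n^{2/5})$ can be planted invisibly in a uniform permutation of length $n$. Our construction borrows the moving acceptance window from online selection of increasing subsequences, studied by Samuels and Steele [13].

## 2 System Model

We use the model of [1] with one user.

**Notation:** We write $[x]=\{1,\dots,x\}$. Logarithms are natural, and limits are taken as $m\to\infty$. Let $\ell_w$ be the expected length of the longest increasing subsequence of a uniform permutation of $[w]$.

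### 2.1 User-Item Database

The user has distinct ratings for the $m$ items. We number the items so that $R_1>\dots>R_m$. Items $1,\dots,f$ are *effective* and the rest are *ineffective*, where $f<m$. The item shown in round $t$ is $X_t$. No item is shown twice.

### 2.2 Recommendation Engine

#### 2.2.1 Objective Recommendation Engine

In round $t$ the engine has estimates $\hat R_i(t)=R_i+\epsilon_i(t)$. The errors are i.i.d. across items and independent of everything before round $t$. The engine draws $X_t$ from a probability vector $W(t)$ on the unshown items such that
$$\hat R_i(t)\ge \hat R_j(t)\quad\Longrightarrow\quad W_i(t)\ge W_j(t).$$
Subject to this, $W(t)$ may depend arbitrarily on the current estimates, the past and private randomness. We consider three noise classes, each with a parameter $\Lambda$.

| Class | Noise | $\Lambda$ |
|---|---|---|
| N0 | none | $\log(2m/f)$ |
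| N1 | any law, the same in each round | $1+\log m$ |
| N2 | any law, varying with the round | $(1+\log m)^2$ |

#### 2.2.2 Biased Recommendation Engine

The engine fixes a pool of ineffective items $a_1<\dots<a_A$. While unshown ads remain, each round is an ad round with probability $\gamma\in(0,1)$, independently of the past. In the other rounds it shows non-ads by an arbitrary rule, as long as any remain. Define the *campaign length*
$$\tau=\left\lceil (A+A^{2/3})/\gamma\right\rceil .$$
By the Chernoff bound,
$$\mathbb P[\text{some ad is unshown after round }\tau]\le e^{-A^{1/3}/4}.\tag{1}$$

**Definition 1 (Ad rules).**

- A rule is *monotone* if, given the sequence of ads shown so far, a better unshown ad is at least as likely to come next as a worse one.
- It has *resolution* $w\le A$ if $a_i$ always precedes $a_j$ when $j\ge i+w$.
- For $A=sw$, the *tiered rule* cuts the pool into $s$ tiers of $w$ consecutive ads. It shows the tiers from best to worst, each in an independent uniformly random order.

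The tiered rule is monotone and has resolution $w$. The case $s=1$ is strategy A1. The case $w=1$, which we call *best-first*, is A2 with exact estimates.

### 2.3 Discussion of Assumptions

1. Definition 1 also covers A2 with noisy estimates. Showing the ad with the highest estimate, with ties broken uniformly, is monotone, as one sees by exchanging the errors of two ads. This rule has resolution $w$ if all errors lie in $[-\sigma,\sigma]$ and $R_{a_i}-R_{a_{i+w}}>2\sigma$ for all $i$.
2. Section 2.3 of [1] also allows ad rounds that are not chosen at random. We call a best-first engine *self-timed* if it shows its whole pool within $\tau$ rounds, choosing the ad rounds jointly with its other recommendations. Self-timed engines appear only in Theorem 3(b).

## 3 Anomaly Detection Algorithm and Theoretical Results

### 3.1 Anomaly Detection System

The user decides between $H_0$, that the engine is objective, and $H_1$, that it is biased. She knows whether each item shown is effective, and she can compare any two items shown. She knows neither the pool nor the ranks $X_t$ themselves.

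### 3.2 Algorithm

A *chain* of length $k$ is a sequence of rounds $t_1<\dots<t_k$ with $f<X_{t_1}<\dots<X_{t_k}$. Let $C_T$ be the length of the longest chain in the first $T$ rounds. OrAD accepts $H_1$ if $C_T\ge k$. It computes $C_T$ by patience sorting [14], using $O(T\log T)$ comparisons.

> **Algorithm 1: OrAD, with horizon $T$ and threshold $k$**
>
> 1. Start with an empty list.
> 2. For $t=1,\dots,T$, whenever $X_t$ is ineffective, put it in place of the best listed item that is worse than $X_t$. If there is no such item, append $X_t$.
> 3. Accept $H_1$ if the list has at least $k$ items, and reject it otherwise.

**Theorem 1.** *Let $2T\le f$.*

*(I) Type I Error: Suppose the engine is objective, and let $\Lambda$ be the parameter of its noise class.*

*(a) For every integer $k\ge1$,*
$$\mathbb P[C_T\ge k]\le\left(e^2T\Lambda/k^2\right)^k .$$

*(b) For every $\varepsilon>0$ there are $K,c>0$, depending only on $\varepsilon$, such that $T\ge K\Lambda$ implies*
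$$\mathbb P\left[C_T\ge(2+\varepsilon)\sqrt{T\Lambda}\right]\le e^{-c\sqrt{T\Lambda}}.$$

*(II) Type II Error: Suppose the engine is biased and $T\ge\tau$. Put $\mu=s\ell_w$ for the tiered rule, or $\mu=A/(4\sqrt w)$ for any monotone rule of resolution $w$. Then for $0<\varepsilon<1$,*
$$\mathbb P[C_T<(1-\varepsilon)\mu]\le e^{-A^{1/3}/4}+\frac1{\varepsilon^2\mu}.$$

The next theorem limits every test, even one that sees exact ranks and waits until the database is exhausted.

**Theorem 2.** *Let $A=sw$, $f\ge\tau$ and $m\ge f+A$. There are a noiseless objective engine and a tiered biased engine with a random pool whose laws for $(X_1,\dots,X_m)$ are within total variation distance*
$$\frac{8f}{m}\left(1+\frac{w}{w+1}\cdot\frac{\gamma}{1-\gamma}\right)^{s}+e^{-A^{1/3}/4}.\tag{2}$$
*Outside its ad rounds, the biased engine uses weights that are monotone on the non-ads.*

Call a class of biased engines *detectable* if some test based on the user's feedback in the first $\tau$ rounds has worst-case Type I and Type II errors tending to $0$. Call it *undetectable* if these errors sum to at least $1-o(1)$ for every test based on $(X_1,\dots,X_m)$. Tests may depend on $m,f,A,w,\gamma$.

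**Theorem 3.** *Let $H_0$ be class N0. Suppose that $L:=\log(m/f)\to\infty$, $A\to\infty$, $f\ge2\tau$, and $\gamma\le\bar\gamma$ for a fixed $\bar\gamma<1$. Fix $\varepsilon\in(0,1)$.*

*(a) Let $w\to\infty$. Tiered engines are detectable if $s\log\frac1{1-\gamma}\ge(1+\varepsilon)L$, and undetectable if $s\log\frac1{1-\gamma}\le(1-\varepsilon)L$.*

*(b) Let $\gamma\to0$. Best-first engines are detectable if $\gamma A\ge(4+\varepsilon)L$, and undetectable if $\gamma A\le(2-\varepsilon)L$. Self-timed best-first engines are detectable if $\gamma A\ge(4+\varepsilon)L$, and undetectable if $\gamma A\le(4-\varepsilon)L$.*

*(c) Let $w$ divide $A$. Engines with monotone rules of resolution $w$ are detectable if $\gamma A/w\ge c_1L$, where $c_1$ is an absolute constant. They are undetectable if $\gamma A/w\le(1-\bar\gamma)L/2$.*

*If $\log f=o(\log m)$, then (b), (c) and the case $\gamma\to0$ of (a) also hold when $H_0$ is class N1.*

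OrAD achieves all these detection results except (a) with $\gamma\not\to0$. That case uses chains of groups of recommendations. The proofs are in Section 5.

## 4 Discussion

### 4.1 Choice of Threshold

In classes N1 and N2 the threshold depends only on $m$ and $T$. The user does not need to know $f$. She may count only those items that she knows to be worse than $2T$ others, and apply Theorem 1(I) with $f=2T$. Items that she likes can therefore also serve as evidence.

As an illustration, take class N1 with $m=10^6$, $f\ge2600$, $T=1300$ and $k=390$. Theorem 1(I)(a) bounds the Type I error by $10^{-10}$. By Hoeffding's inequality, a best-first engine with $\gamma=0.35$ and at least $390$ ads is missed with probability below $0.002$.

### 4.2 Effect of Parameters on Performance

**Size of the Ad-Pool.** The guarantee for BiAD needs a small pool, whereas a lone user benefits from a large one. Against a best-first engine and class N1, she needs to see only $O(\log m/\gamma)$ ads. If the pool and $f$ are large enough, this takes $O(\log m/\gamma^2)$ rounds, however many further ads there are.

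**Personalization.** For $s=1$, the bound (2) is at most $8f/((1-\gamma)m)+e^{-A^{1/3}/4}$. Strategy A1 is therefore undetectable throughout the regime of Theorem 3.

**Type of Feedback.** In the construction for $s=1$, sorting the ads does not change which rounds are effective. So in the same regime, the sequence of binary feedback alone cannot expose best-first engines either.

The impossibility results are worst-case statements about the pool and the non-ad recommendations. A particular biased engine may be easier to detect.

## 5 Proofs

We use three known facts about increasing subsequences.

- **(F1)** We have $\ell_w=(2+o(1))\sqrt w$ as $w\to\infty$ [6, 7]. Also $\ell_w\ge\sqrt w$ for all $w$. Indeed, by the Erdős–Szekeres theorem the longest increasing and decreasing lengths have product at least $w$, and they have equal means.
- **(F2)** For $w$ i.i.d. continuous variables, the longest increasing length $Z$ has variance at most $\ell_w$. This follows from the Efron–Stein inequality, since deleting an entry lowers $Z$ by at most one and does so for at most $Z$ entries.
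- **(F3)** Let $\mathcal L(\lambda)$ be the longest increasing sequence length of a unit-rate Poisson process in a rectangle of area $\lambda$. For each $\varepsilon>0$ there is $c>0$ such that $\mathbb P[\mathcal L(\lambda)\ge(2+\varepsilon)\sqrt\lambda]\le e^{-c\sqrt\lambda}$ for all large $\lambda$ [15].

We first prove two lemmas. The point of the first is that its bound does not depend on the round or the history.

**Lemma 4.** *Let $2T\le f$. For every objective engine there are constants $\kappa_i>0$, for $f<i\le m$, such that $\sum_i\kappa_i\le\Lambda$ and*
$$\mathbb P[X_t=i\mid X_1,\dots,X_{t-1}]\le\kappa_i\qquad\text{for all }t\le T.$$

*Proof.* For a set $S$ containing $i$, let $F_i(S)=|\{j\in S:\hat R_j(t)\ge\hat R_i(t)\}|$. If $S$ is listed by decreasing estimate, its $r$th element has $F_i(S)\ge r$. Hence
$$\sum_{i\in S}\frac1{F_i(S)}\le1+\log m.\tag{3}$$
Condition on the history, let $U$ be the set of unshown items, and suppose $i\in U$. Monotonicity of the weights gives $W_i(t)\le1/F_i(U)$. It remains to bound $\mathbb E[1/F_i(U)]$ over the fresh noise.

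*Class N0.* Here $F_i(U)\ge i-T$. Take $\kappa_i=1/(i-T)$. These sum to at most $\log\frac{m-T}{f-T}\le\log(2m/f)$.

*Class N1.* Let $V=\{T+1,\dots,m\}$. For every $x$ we have $|U\cap[x]|\ge|V\cap[x]|$, and this remains true when $i$ is removed from both sets. So the $r$th best item of $U\setminus\{i\}$ is at least as good as the $r$th best item of $V\setminus\{i\}$. Giving these two items the same error, for each $r$, shows that $F_i(U)$ stochastically dominates $F_i(V)$. Take $\kappa_i=\mathbb E[1/F_i(V)]$, which does not depend on $t$, and apply (3).

*Class N2.* Choose $S\subseteq U\cap[i]$ with $i\in S$ and $|S|=i-T$. Then $F_i(U)\ge|\{j\in S:\epsilon_j(t)\ge\epsilon_i(t)\}|$. Apply (3) to the errors in place of the estimates, and use their exchangeability. This shows that we may take $\kappa_i=(1+\log m)/(i-T)$. These sum to at most $(1+\log m)^2$. ∎

The second lemma is an adaptive form of the standard exponential-clock description of weighted sampling.

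**Lemma 5.** *The order produced by a monotone ad rule can be coupled with i.i.d. exponential variables $\xi_1,\dots,\xi_A$ so that $a_i$ precedes $a_j$ whenever $i<j$ and $\xi_i<\xi_j$.*

*Proof.* Give each ad a counter starting at zero. Let $p_i$ be the conditional probability that $a_i$ comes next. Increase the counter of each unshown $a_i$ at rate $p_i$ until some counter reaches its $\xi_i$, and show that ad. By memorylessness, the remaining distances to the $\xi_i$ are again i.i.d. exponential given the past. Each step therefore has the correct law.

Let $i<j$. While both ads are unshown, the counter of $a_i$ is at least that of $a_j$. If $a_j$ is shown first, the counter of $a_i$ is then at least $\xi_j$ and below $\xi_i$. Thus $\xi_j<\xi_i$. ∎

### Proof of Theorem 1

#### Type I Error

(a) By Lemma 4, given items $f<i_1<\dots<i_k$ appear in given rounds $t_1<\dots<t_k\le T$ with probability at most $\prod_j\kappa_{i_j}$. Summing over all choices,
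$$\mathbb P[C_T\ge k]\le\binom Tk\frac{\Lambda^k}{k!}\le\left(\frac{e^2T\Lambda}{k^2}\right)^k.$$

(b) We compare the recommendations with a Poisson process, one narrow strip of items at a time. Choose $\delta\le1/5$ such that $\beta=1+3\delta$ satisfies $(2+\varepsilon/4)\sqrt\beta\le2+\varepsilon/2$.

Discard the items with $\kappa_i>\delta$. There are at most $\Lambda/\delta$ of them, so every chain loses at most $\Lambda/\delta$ elements. Scan the remaining ineffective items in order, closing a *strip* whenever its $\kappa$-mass reaches $\delta$. This gives $J\le\Lambda/\delta+1$ strips, each of mass at most $2\delta$.

For a non-decreasing map $\phi:[T]\to[J]$, call round $t$ *retained* if $X_t$ lies in strip $\phi(t)$. Every chain of undiscarded items consists of retained rounds for some $\phi$. There are at most $\binom{T+J}{J}$ such maps. Since $\Lambda\ge\log2$, for $T\ge2\Lambda$ this number is
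$$\exp\left(O_\delta\big(\Lambda\log(T/\Lambda)\big)\right).\tag{4}$$

Fix $\phi$. Assign to the items, in order, consecutive intervals of lengths $\beta\kappa_i$ in $[0,\beta\Lambda]$. Take a unit-rate Poisson process on $[0,T]\times[0,\beta\Lambda]$. Among its points with time in $(t-1,t]$ and height in an interval of strip $\phi(t)$, consider the earliest. Let $Y_t$ be the item of that point, if there is one. If the strip has mass $q\le2\delta$, each item $i$ in it satisfies
$$\mathbb P[Y_t=i]=\kappa_i\,\frac{1-e^{-\beta q}}{q}\ge\kappa_i\,\beta(1-\beta\delta)\ge\kappa_i .$$

Let $p_t(i)=\mathbb P[X_t=i\mid X_1,\dots,X_{t-1}]$, and generate $X_t$ as follows. If $Y_t=i$, accept it as $X_t$ with probability $p_t(i)/\mathbb P[Y_t=i]$, which is at most one by Lemma 4. If nothing is accepted, draw $X_t$ from $p_t$ conditioned to lie outside the strip. Since $Y_t$ is independent of earlier rounds, $(X_t)$ has the correct law.

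In this coupling, every chain of retained rounds gives an increasing sequence of Poisson points. Its length is therefore at most $\mathcal L(\beta T\Lambda)$.

For large $K$ we have $\Lambda/\delta\le(\varepsilon/2)\sqrt{T\Lambda}$. A chain of length at least $(2+\varepsilon)\sqrt{T\Lambda}$ then yields, for some $\phi$, a retained chain of length at least $(2+\varepsilon/4)\sqrt{\beta T\Lambda}$. By (F3), this has probability at most $e^{-c'\sqrt{T\Lambda}}$ for each $\phi$, where $c'=c'(\varepsilon)>0$. For large $K$, the count (4) is at most $e^{c'\sqrt{T\Lambda}/2}$. A union bound completes the proof.

#### Type II Error

Take the variables of Lemma 5, and cut the pool into blocks of $w$ consecutive ads, ignoring any remainder. Within a block, an increasing subsequence of the $\xi_i$ corresponds to ads shown from better to worse.

For the tiered rule, use all $s$ blocks. For a general rule of resolution $w$, use the odd-numbered blocks, of which there are at least $A/(4w)$. In both cases each chosen block is finished before the next begins, so their subsequences can be concatenated.

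Let $Z$ be the sum of the longest increasing lengths of the $\xi_i$ in the chosen blocks. By (F1), $\mathbb EZ\ge\mu$. By independence and (F2), $\operatorname{Var}Z\le\mathbb EZ$. Chebyshev's inequality gives $\mathbb P[Z<(1-\varepsilon)\mu]\le1/(\varepsilon^2\mu)$. If all ads appear by round $T$, then $C_T\ge Z$. Now apply (1). ∎

### Proof of Theorem 2

We describe one random process and read it in two ways. Put $g=\gamma/(1-\gamma)$, $\theta=w/(w+1)$ and $r_0=f$. For $j=1,\dots,s$, let
$$b_j=\lceil g\,r_{j-1}\rceil+w,\qquad B_j=\{r_{j-1}+1,\dots,r_{j-1}+b_j\}.$$
Let $\mathcal A_j$ be a uniformly random $w$-subset of $B_j$, and let $r_j=\max\mathcal A_j$. The largest element of any band is $M=r_{s-1}+b_s$.

**The biased engine.** It draws these sets in advance. If $M\le m$, it uses $\mathcal A_1,\dots,\mathcal A_s$ as its tiers. In a non-ad round $t\le f$ during tier $j$, it shows a uniformly random unshown item of $[r_{j-1}]$. Such an item exists because $r_{j-1}\ge f$. It is not an ad, because the earlier tiers are finished. In all other non-ad rounds it shows the best unshown non-ad.

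If $M>m$, it uses any pool of $A$ ineffective items, and shows the best unshown non-ad in every non-ad round.

**The objective engine.** It draws nothing in advance and works in $s$ stages. In stage $j$ it spreads weight $1-\gamma$ uniformly over the unshown items of $[r_{j-1}]$, and weight $\gamma$ uniformly over the unshown items of $B_j$. The stage ends once $w$ items of $B_j$ have been shown, and the worst of them defines $r_j$. The engine switches permanently to showing the best unshown item when stage $s$ ends, when round $f$ has passed, or when the next band does not fit in $[m]$.

No item of $B_j$ is shown before stage $j$. During that stage, therefore, more than $g\,r_{j-1}$ items of $B_j$ are unshown. Each has weight less than
$$\frac{\gamma}{g\,r_{j-1}}=\frac{1-\gamma}{r_{j-1}},$$
and every unshown item of $[r_{j-1}]$ has at least this weight. Items beyond $B_j$ have weight zero. So the engine is objective.

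**Coupling.** Drawing $w$ items of $B_j$ without replacement is the same as drawing a uniform $w$-subset and ordering it uniformly. The engines can thus be coupled to agree in all $m$ rounds whenever $M\le m$ and the last ad appears by round $f$. Since $f\ge\tau$, (1) bounds the probability that the second condition fails.

It remains to bound $\mathbb P[M>m]$. The maximum of a uniform $w$-subset of $[b]$ has mean $\theta(b+1)$. Hence
$$\mathbb E[r_j\mid r_{j-1}]\le(1+\theta g)\,r_{j-1}+\theta(w+2).$$
With $z=(w+2)/g$, this gives $\mathbb E[r_j+z]\le(1+\theta g)\,\mathbb E[r_{j-1}+z]$. We also have
$$M\le(1+g)(r_{s-1}+z),\qquad 1+g\le2(1+\theta g),\qquad z\le3A/\gamma\le3f.$$
Therefore $\mathbb EM\le8f(1+\theta g)^s$, and Markov's inequality gives (2). ∎

### Proof of Theorem 3

Take $T=\tau=(1+o(1))A/\gamma$. In class N0 we have $\Lambda=(1+o(1))L$. The same holds in class N1 when $\log f=o(\log m)$. The arguments using OrAD depend on the noise class only through $\Lambda$, and N1 contains N0. This will give the last sentence of the theorem.

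#### Detection by OrAD

*Part (a) with $\gamma\to0$.* Here $\gamma s\ge(1+\varepsilon-o(1))L$, so $T/\Lambda\to\infty$. By (F1),
$$\frac{s\ell_w}{\sqrt{T\Lambda}}=(2+o(1))\sqrt{\frac{\gamma s}{L}}\ge(2+o(1))\sqrt{1+\varepsilon}.$$
Take $k=\lceil\alpha\sqrt{T\Lambda}\rceil$ for a fixed $\alpha$ with $2<\alpha<2\sqrt{1+\varepsilon}$. Both errors tend to zero by Theorem 1.

*Part (b).* Again $T/\Lambda\to\infty$, and $A\ge(\sqrt{4+\varepsilon}-o(1))\sqrt{T\Lambda}$. Take $k=A$. The Type I error tends to zero by Theorem 1(I)(b). The ads form a chain of length $A$. It appears by round $T$ with high probability by (1), and surely for a self-timed engine.

*Part (c).* Take $k=\lceil3\sqrt{T\Lambda}\rceil$. The Type I error is at most $(e^2/9)^k\to0$. For large $m$ we have $k\le4\sqrt{AL/\gamma}$, while
$$\frac\mu2=\frac{A}{8\sqrt w}\ge\frac{\sqrt{c_1}}8\sqrt{\frac{AL}{\gamma}}.$$
With $c_1=32^2$, Theorem 1(II) shows that the Type II error tends to zero.

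#### Detection by Chains of Groups

We now prove the remaining detection claim in (a). By passing to subsequences, we may assume $\gamma\to\gamma_0\in(0,1)$. Put $G=-\log(1-\gamma_0)$, so that
$$\Lambda/s\le G/(1+\varepsilon)+o(1).\tag{5}$$

The test accepts $H_1$ if the first $T$ rounds contain $s$ groups of $w$ ineffective recommendations, each group entirely later and entirely worse than the one before. By (1), its Type II error tends to zero. To bound its Type I error, fix $\delta>0$ so small that
$$-(1-\delta)\log\left(1-(1-\delta)^2\gamma_0\right)>\frac G{1+\varepsilon}+4\delta.\tag{6}$$

Let $h(x)=\log\frac{x-T}{f-T}$, which lies in $[0,\Lambda]$ for $f\le x\le m$. For integers $f\le x<y\le m$, call $d=h(y)-h(x)$ the *width* of the band $(x,y]$. In each round $t\le T$, at least $x-T$ unshown items are better than the whole band. For a noiseless objective engine, this gives
$$\mathbb P[x<X_t\le y\mid X_1,\dots,X_{t-1}]\le\frac{y-x}{y-T}=1-e^{-d}.\tag{7}$$

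The increments of $h$ are at most $1/(f-T)\le\delta$ for large $m$. We can therefore cut $(f,m]$ into $J\le\Lambda/\delta+1$ cells of width at most $2\delta$.

Suppose the groups exist. Let $t_j$ be the last round of group $j$ and $y_j$ its worst item, with $t_0=0$ and $y_0=f$. Let $I_j$ be the union of the cells from the one containing $y_{j-1}$ to the one containing $y_j$, starting from the first cell when $j=1$. The widths $d_j$ of the bands $I_j$ satisfy
$$\sum_{j=1}^s d_j\le\Lambda+4\delta s.\tag{8}$$
Call $(t_j,I_j)_{j\le s}$ a *pattern*. It *occurs* if, for every $j$, at least $w$ rounds in $(t_{j-1},t_j]$ show an item of $I_j$. Whenever the test accepts, some pattern satisfying (8) occurs. Since $T=O(sw)$ and $J=O(s)$, the number of patterns is at most
$$\binom Ts2^{J+s}=e^{O(s\log w)}.\tag{9}$$

Fix a pattern satisfying (8). Put $\Delta_j=t_j-t_{j-1}$ and $v=(1-\delta)w$. Call $j$ *short* if $\Delta_j(1-e^{-d_j})\le v$. We claim that more than $\delta s$ indices are short.

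If $j$ is not short, then $\Delta_j>v$ and $d_j>\psi(\Delta_j)$, where $\psi(x)=-\log(1-v/x)$. This function is convex and decreasing for $x>v$. If at least $(1-\delta)s$ indices were not short, Jensen's inequality and $\sum_j\Delta_j\le T$ would give
$$\frac1s\sum_jd_j\ge(1-\delta)\,\psi\!\left(\frac{T}{(1-\delta)s}\right)=-(1-\delta)\log\left(1-(1-\delta)^2\frac AT\right).$$
Since $A/T\to\gamma_0$, this contradicts (5), (6) and (8) for large $m$. The claim follows.

Now let $j$ be short, and condition on the rounds up to $t_{j-1}$. By (7), the number of rounds in $(t_{j-1},t_j]$ that show an item of $I_j$ is dominated by a binomial variable of mean at most $(1-\delta)w$. By the Chernoff bound, it reaches $w$ with probability at most
$$e^{w\log(1-\delta)+\delta w}\le e^{-\delta^2w/2}.$$
The pattern therefore occurs with probability at most $e^{-\delta^3sw/2}$. Since $w\to\infty$, a union bound using (9) shows that the Type I error tends to zero.

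#### Undetectability

If a mixture of biased engines is within total variation distance $o(1)$ of an objective engine, the worst-case errors of every test sum to at least $1-o(1)$. The first term of (2) is at most $8e^{-L}(1-\gamma)^{-s}$. This tends to zero in (a). It also does so in (c), because $-\log(1-\gamma)\le\gamma/(1-\bar\gamma)$. For $w=1$ the term is at most
$$8\exp\left(\frac{\gamma A}{2(1-\gamma)}-L\right),$$
which gives the first undetectability claim in (b).

For self-timed engines, it suffices to find a noiseless objective engine with $\mathbb P[C_T\ge A]\to1$. On that event, declare the items of the lexicographically first chain of length $A$ in the first $T$ rounds to be the pool. The conditional law of $(X_t)$ given each possible pool defines a self-timed best-first engine with that fixed pool. The objective law is within $o(1)$ of the mixture of these laws.

If $\gamma A\le L$, Theorem 2 with $w=1$ supplies such an objective engine. Suppose instead that $L<\gamma A\le(4-\varepsilon)L$. Then $T/L\ge\gamma^{-2}$ and $A\le\sqrt{(4-\varepsilon)TL}$. Choose $\delta\in(0,1)$ with $2(1-\delta)^2>\sqrt{4-\varepsilon}$, and put
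$$w'=\lceil1/\gamma\rceil,\qquad\gamma'=\sqrt{w'L/T},\qquad s'=\lfloor(1-\delta)L/\gamma'\rfloor.$$
Then $w'\to\infty$, $\gamma'\le\gamma\sqrt{w'}\to0$ and $s'\to\infty$. Since $s'w'/\gamma'\le(1-\delta)T$, the campaign length for these parameters is at most $T$ for large $m$. Also $s'\log\frac1{1-\gamma'}=(1-\delta+o(1))L$.

By Theorem 2, some noiseless objective engine is within $o(1)$ of a mixture of tiered engines with parameters $(s',w',\gamma')$. By Theorem 1(II) and (F1), it satisfies, with high probability,
$$C_T\ge(1-\delta)s'\ell_{w'}=(2+o(1))(1-\delta)^2\sqrt{TL}\ge A.\qquad∎$$

## 6 Conclusion

A single user who can rank her recommendations can expose ineffective ads when they are personalized finely enough. Under the assumptions of Theorem 3, the number of large tiers that an engine can conceal is asymptotically $\log(m/f)/\log\frac1{1-\gamma}$. Two constants remain undetermined here. For best-first ads in independent ad rounds with $\gamma\to0$, we place the constant only between $2$ and $4$. For fixed $\gamma$, we obtain the sharp constant only against noiseless objective engines.
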